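# Exact Learning when Both Normal Forms Are Small

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of equivalence queries needed to learn a Boolean function of $n$ variables that has both a DNF formula of $s\le n$ terms and a CNF formula of $s$ clauses. For every fixed $0<\varepsilon<1$ and all large $s$, a learner whose hypotheses are DNF or CNF formulas of at most $2^{n^{1-\varepsilon}}$ terms or clauses needs $n^{\Omega((\log s/\log\log s)^2)}$ queries. The bound is unconditional, and holds for monotone self-dual targets with $O(\log^3 s)$ relevant variables. Known methods use $n^{O(\log^2 s)}$ queries, so the exponent is optimal up to a factor of $O((\log\log s)^2)$.

Guijarro, Lavín and Raghavan treated five classes by a single argument, which gives $n^{\Omega(\log n)}$ for targets of polynomial size. That bound is tight for three of the classes. Our result shows that the other two, CDNF and self-dual DNF formulas, are strictly harder. We also show that a function with $s$ terms and $s$ clauses may require decision lists of width $\Omega((\log s/\log\log s)^2)$.

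## 1 Introduction

In Angluin's model of learning with equivalence queries [1], a learner proposes hypotheses and receives counterexamples until it has identified the target. Its cost depends heavily on which hypotheses it may use. With arbitrary hypotheses, the halving algorithm [14] learns DNF formulas in polynomially many queries, and depth-three formulas of polynomial size already suffice [6].

Depth two is different. Angluin [2] introduced *approximate fingerprints* to rule out polynomial learning of DNF formulas with DNF hypotheses, and Gavaldà [8] proved that fingerprints are the only obstacle to learning with polynomially many queries. Hellerstein, Kletenik, Sellie and Servedio [10] later found the cost of properly learning polynomial-size DNF formulas to be $2^{\tilde\Theta(\sqrt n)}$.

Functions that have a small CNF formula as well as a small DNF formula form the class CDNF. It contains the small decision trees and shares many of their properties. When membership queries are added, it can be learned in polynomial time with depth-three hypotheses [5], and in polynomially many queries with CDNF hypotheses [11].

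For equivalence queries alone, Guijarro, Lavín and Raghavan [9] proved that polynomial learning is impossible for five classes: decision trees, CDNF formulas, self-dual DNF formulas, $\log n$–DNF $\cap$ $\log n$–CNF, and $\log n$-depth branching programs. In each case their target is the majority of $\log n$ unknown variables. Their estimate shows that either the number or the size of the queries must be $n^{\Omega(\log n)}$.

For decision trees and the two classes of logarithmic depth or width, this bound cannot be improved. For CDNF and self-dual formulas of polynomial size, the work of Ehrenfeucht and Haussler [7] and Simon [16] leads only to an upper bound of $n^{O(\log^2 n)}$. We know of no earlier lower bound above $n^{\Omega(\log n)}$ for them. The targets of the exponential bound in [10] have large CNF formulas. Jukna, Razborov, Savický and Wegener [13] showed that a CDNF formula of size $n$ can require decision trees of size $n^{\Omega(\log n)}$, which gives the same bound again, and only for tree hypotheses.

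Here we show that the upper bound is nearly the truth. For $s$ terms and $s$ clauses, with $s\le n$ large, the number of queries is
$$n^{\Omega((\log s/\log\log s)^2)},$$
even if each query may be either a DNF or a CNF formula with up to $2^{n^{1-\varepsilon}}$ terms or clauses. The new ingredient is to place the relevant variables in a correlated way, along the graphs of low-degree polynomials. The short terms of the target then have very few possible positions, while its long clauses still have very many.

Our second result concerns decision lists. A decision tree of size $s$ is a decision list of width $\log s$ [4], and this gives a standard way to learn it with $n^{O(\log s)}$ queries [16]. We show that this route is closed for CDNF, where width $\Omega((\log s/\log\log s)^2)$ can be necessary.

Section 2 fixes the model and the classes. Section 3 gives the upper bounds against which our results should be measured, and Section 4 proves the lower bounds.

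## 2 Preliminaries

We consider functions of $n\ge2$ Boolean variables. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

An *equivalence query* is a hypothesis $h$. The teacher answers YES if $h$ computes the target, and otherwise returns an assignment on which the two differ. An algorithm *learns* a class if it identifies every target in the class, whichever counterexamples it receives. We count queries and measure their size, and place no limit on computation.

The *dual* of $f$ is $f^d(\alpha)=\neg f(\bar\alpha)$, where $\bar\alpha$ is obtained by flipping every bit of $\alpha$. Exchanging $\wedge$ and $\vee$ turns a CNF formula for $f$ into a DNF formula for $f^d$, and conversely.

We use the following representations.

1. *Decision trees.* Size is the number of nodes. The *rank* [7] of a leaf is 0. A node whose children have ranks $r_0$ and $r_1$ has rank $\max\{r_0,r_1\}$ if these differ, and $r_0+1$ otherwise. The rank of a function is the least rank of a tree computing it. A tree of size $s$ has rank at most $\log s$, and fixing a variable never raises the rank.

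2. *CDNF.* A CDNF formula consists of a DNF formula and an equivalent CNF formula. A function is an *$s$-CDNF* if it has such a pair with at most $s$ terms and at most $s$ clauses. The $n$-CDNF functions are those of CDNF-size $n$ in the sense of [9].

3. *Self-dual DNF and CNF.* These are the formulas whose function satisfies $f=f^d$. A self-dual DNF formula of $s$ terms computes an $s$-CDNF, and so does a self-dual CNF formula of $s$ clauses.

4. *$\log n$–DNF $\cap$ $\log n$–CNF.* These are the CDNF formulas in which no term or clause has more than $\log n$ literals.

5. *$\log n$-depth branching programs.* These are defined like decision trees of depth at most $\log n$, except that nodes may be shared.

6. *Decision lists* [15]. A decision list is a sequence of terms with labels in $\{0,1\}$, ending with the empty term. An assignment receives the label of the first term it satisfies. The *width* is the largest number of literals in a term.

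## 3 Learning with Quasi-Polynomially Many Queries

The next theorem is not new in substance. Parts (a) and (b) follow the work of Ehrenfeucht and Haussler [7] and Simon [16], and part (c) is the usual elimination argument. We include proofs because the form of the hypotheses matters here.

**Theorem 1** *Let $s\ge2$. Each of the following classes can be learned with equivalence queries whose hypotheses are representations of the same kind, where the stated quantity bounds both the number and the size of the queries:*

*(a) decision trees of size $s$, with $n^{O(\log s)}$;*

*(b) $s$-CDNF formulas, and self-dual DNF or CNF formulas of $s$ terms or clauses, with $n^{O(\log^2 s)}$;*

*(c) $\log n$–DNF $\cap$ $\log n$–CNF and $\log n$-depth branching programs, with $n^{O(\log n)}$.*

The proof uses two lemmas.

**Lemma 2** [7] *Every $s$-CDNF has rank $O(\log^2 s)$.*

**Proof:** Let $\ell=\log(2s)$. Suppose that $f$ has $a\le s$ terms and $c\le s$ clauses, none containing a variable together with its negation. If $ac=0$ then $f$ is constant. Otherwise we show, by induction on the number of variables, that the rank is at most $R=\lfloor 1+\ell\ln(ac)\rfloor$.

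Assume that $f$ is not constant. The terms and the negated clauses cover the cube, so one of them has at most $\ell$ literals. Every term shares a literal with every clause, since otherwise we could satisfy the term and falsify the clause. Hence some literal occurs in at least a $1/\ell$ fraction of the terms or of the clauses.

Put its variable at the root. One value of the variable deletes those terms or clauses, leaving a product of at most $(1-1/\ell)ac$ and so a function of rank at most $R-1$. The other value leaves a function of rank at most $R$. ■

**Lemma 3** *Let $W$ be a nonempty finite multiset of functions of rank at most $\rho$ over $m\le n$ variables. There is a decision tree with at most $(m+1)^\rho$ leaves that agrees, on each assignment, with at least a fraction $\frac12(2n)^{-\rho}$ of $W$.*

**Proof:** If $m=0$ or $\rho=0$, all members of $W$ are constant, and we take the more frequent value. Otherwise each member has a literal which, when made true, leaves rank at most $\rho-1$. One literal does this for at least a $1/(2n)$ fraction of $W$.

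Test that literal at the root. Where it is true, apply induction to the restrictions of those members, with rank $\rho-1$. Where it is false, apply induction to the restrictions of all members, with rank $\rho$. The agreement is as required, and there are at most $m^{\rho-1}+m^\rho\le(m+1)^\rho$ leaves. ■

**Proof of Theorem 1:** For decision trees and CDNF, let $W$ be the set of targets consistent with the answers so far, and ask the tree of Lemma 3. We take $\rho=\lfloor\log s\rfloor$ for trees and $\rho=O(\log^2s)$ for CDNF. In the second case the paths of the tree supply a CDNF formula. Each counterexample removes at least a fraction $\frac12(2n)^{-\rho}$ of $W$. Initially $|W|\le(3^n+1)^s$, so there are $O(ns(2n)^\rho)$ queries.

For a self-dual target, learn its restriction to $x_1=1$ in this way. Extend each tree to the unique self-dual function that agrees with it on $x_1=1$. This function has a DNF and a CNF formula with one term or clause per leaf. The complement of a counterexample is again a counterexample, so we always obtain one with $x_1=1$.

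For (c), ask a smallest member of the class consistent with the answers so far. Its value on the counterexample is forced by at most $\log n$ literals. The counterexample shows that these literals do not force that value, so they do not force it in any later hypothesis. There are at most $2(2n+1)^{\log n}$ pairs consisting of such a set of literals and a value. ■

## 4 Lower Bounds

### 4.1 Approximate Fingerprints

We use Angluin's method [2] in quantitative form. Let $T$ be a finite class of functions. An assignment $\alpha$ is a *$\delta$-fingerprint* for a hypothesis $h$ if at most $\delta|T|$ members of $T$ agree with $h$ on $\alpha$.

**Lemma 4** [2] *Suppose that $|T|\ge4$ and that every permitted hypothesis has a $\delta$-fingerprint. Then learning $T$ takes more than $1/(2\delta)$ equivalence queries.*

**Proof:** The teacher returns a fingerprint as the counterexample to each query. Each answer is incorrect for at most $\delta|T|$ targets. After at most $1/(2\delta)$ queries, all answers are correct for at least $|T|/2\ge2$ targets. ■

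### 4.2 The Target Class

Every $s$-CDNF has a term or a clause of $O(\log s)$ literals, say a term. If the relevant variables are placed independently, a random assignment with many 0's and many 1's satisfies this term for an $n^{-O(\log s)}$ fraction of the placements. As a negative counterexample, it would eliminate too many targets. We therefore choose placements for which a typical sparse assignment satisfies no term of *any* target.

Fix $0<\varepsilon<1$, and put $\eta=\varepsilon/4$ and $b=\lceil2/\eta\rceil$. Implicit constants may depend on $\varepsilon$. Assume that $s_0\le s\le n$, where $s_0$ is a sufficiently large constant. Let $k$ be the largest integer with
$$1+k^{bk+1}+(bk)^k\le s. \tag{1}$$
Then $k=\Theta(\log s/\log\log s)$ and $1\le k\le\log n$. Let $q$ be the largest power of 2 with $bk^3q+2\le n$. Since $k\le\log n$, a large enough $s_0$ ensures that
$$q\ge n^{1-\eta}\ge bk^2\qquad\text{and}\qquad 2bk\le n^{\eta/2}. \tag{2}$$

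We use two variables $u,v$, and the variables
$$x[i,j,l,a]\qquad(i\in[k],\ j\in[bk],\ l\in[k],\ a\in\mathbb F_q).$$
Any remaining variables are irrelevant to every target. By (2), we can fix distinct points $e_{jl}\in\mathbb F_q$ for $j\in[bk]$ and $l\in[k]$.

For each tuple $P=(P_1,\dots,P_k)$ of polynomials over $\mathbb F_q$ of degree less than $k$, define
$$f_P=\bigvee_{i=1}^{k}\ \bigwedge_{j=1}^{bk}\ \bigvee_{l=1}^{k}\ x[i,j,l,P_i(e_{jl})].$$
We call an innermost disjunction a *cell*, and the conjunction with index $i$ a *row*. Row $i$ depends only on $P_i$. The formula is monotone and mentions no variable twice.

A term of $f_P$ chooses one row and one variable from each of its cells, so there are $k^{bk+1}$ terms. A clause chooses one cell from each row, so there are $(bk)^k$ clauses.

Now apply the standard construction of a self-dual function (see [3]):
$$F_P=(u\wedge v)\ \vee\ (u\wedge f_P)\ \vee\ (v\wedge f_P^d).$$
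For $(u,v)=(0,0),(1,0),(0,1),(1,1)$, this function equals $0$, $f_P$, $f_P^d$, $1$ respectively. It is therefore self-dual, and it is plainly monotone. By (1) it has a DNF formula of at most $s$ terms, so it is an $s$-CDNF.

Let $T$ be the class of all the functions $F_P$. Each has $bk^3+2=O(\log^3s)$ relevant variables. These variables determine $P$, so $|T|=q^{k^2}\ge4$.

The next two lemmas concern assignments to the variables other than $u$ and $v$. Put
$$p=\frac{n^{-\eta}}{k},\qquad z=q\,n^{-\eta},\qquad \delta=\tfrac12\,n^{-\eta k^2/2}.$$

**Lemma 5** *Set each variable to 1 independently with probability $p$. With probability greater than $1/2$, the resulting assignment is rejected by all the functions $f_P$ simultaneously.*

**Proof:** Fix $i$ and $P_i$. Each cell of row $i$ is true with probability at most $kp=n^{-\eta}$. The cells have disjoint variables, so the row is true with probability at most $n^{-\eta bk}\le n^{-2k}$.

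There are only $kq^k\le kn^k$ pairs $(i,P_i)$. Thus the probability that some row of some $f_P$ is true is at most $kn^{-k}$, which is less than $1/2$ by (2). ■

**Lemma 6** *An assignment with at most $z$ zeros is rejected by $f_P$ for at most a fraction $\delta$ of the tuples $P$.*

**Proof:** Choose $P$ uniformly, and consider cell $j$ of row $i$. By interpolation, the $k$ values $P_i(e_{j1}),\dots,P_i(e_{jk})$ are independent and uniform in $\mathbb F_q$. (This is the usual construction of $k$-wise independence [12].) For each $l$, at most $z$ of the $q$ variables $x[i,j,l,a]$ are 0. The cell is therefore false with probability at most $(z/q)^k=n^{-\eta k}$.

By (2), row $i$ is false with probability at most
$$bk\,n^{-\eta k}\le\tfrac12\,n^{-\eta k/2}.$$
The polynomials of different rows are independent. Hence all $k$ rows are false with probability at most $2^{-k}n^{-\eta k^2/2}\le\delta$. ■

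### 4.3 The Negative Result for Equivalence Queries

**Theorem 7** *For every $0<\varepsilon<1$ there are constants $\gamma>0$ and $s_0$ such that the following holds for all $s_0\le s\le n$. There is a class of monotone self-dual $s$-CDNF functions of $n$ variables, each with $O(\log^3s)$ relevant variables, that takes at least*
$$n^{\gamma(\log s/\log\log s)^2}$$
*equivalence queries to learn, if every hypothesis is a DNF or CNF formula of at most $2^{n^{1-\varepsilon}}$ terms or clauses.*

**Proof:** We show that every such hypothesis $h$ has a $\delta$-fingerprint with respect to $T$. The division into short and long clauses is the one used for DNF formulas in [2, 10].

First let $h$ be a CNF formula. Fix $u=1$ and $v=0$, so that each $F_P$ becomes $f_P$. Simplify $h$ accordingly, and discard any clause that contains a variable and its negation. There are two cases.

- *Some clause has at most $z$ positive literals.* Set the variables of these literals to 0 and all others to 1. The clause is false, so $h$ rejects this assignment. By Lemma 6, at most $\delta|T|$ targets reject it.

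- *Every clause has more than $z$ positive literals.* The random assignment of Lemma 5 falsifies a given clause with probability at most $(1-p)^z\le2^{-pz}$. By (2),
$$pz=\frac{q\,n^{-2\eta}}{k}\ \ge\ 2n^{1-4\eta}\ \ge\ n^{1-\varepsilon}+1.$$
So $h$ rejects the random assignment with probability at most $1/2$. By Lemma 5, some assignment is accepted by $h$ and rejected by every target.

Now let $h$ be a DNF formula. Then $h^d$ has a CNF formula with one clause for each term of $h$, and so it has a $\delta$-fingerprint $\alpha$. The targets are self-dual, so a target agrees with $h$ on $\bar\alpha$ exactly when it agrees with $h^d$ on $\alpha$. Thus $\bar\alpha$ is a $\delta$-fingerprint for $h$.

By Lemma 4, more than $n^{\eta k^2/2}$ queries are needed. Since $k=\Theta(\log s/\log\log s)$, the theorem follows. ■

The classes of [9] now fall into two groups.

**Corollary 8** *Fix $0<\varepsilon<1$. For each class below, allow as hypotheses all representations of the same kind with size at most $2^{n^{1-\varepsilon}}$. For large $n$:*

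1. *Decision trees of size $n$, $\log n$–DNF $\cap$ $\log n$–CNF, and $\log n$-depth branching programs can be learned with $n^{O(\log n)}$ equivalence queries.*
2. *For $n$-CDNF formulas, and for self-dual DNF or CNF formulas of $n$ terms or clauses, $n^{\Omega((\log n/\log\log n)^2)}$ equivalence queries are necessary and $n^{O(\log^2n)}$ are sufficient.*

*The lower bound in the second item also holds for the monotone versions of those classes.*

**Proof:** Apply Theorems 1 and 7 with $s=n$. The hypotheses of Theorem 1 have size at most $n^{O(\log^2n)}$, which is below $2^{n^{1-\varepsilon}}$ for large $n$. ■

### 4.4 The Negative Result for Decision Lists

A function of rank $\rho$ has a decision list of width $\rho$ [4]. By Lemma 2, width $O(\log^2s)$ therefore suffices for every $s$-CDNF. The targets of Theorem 7 need only width $O(k)$: each of $f_P$ and $\neg f_P^d$ has a DNF formula with terms of $bk$ literals. One might hope to avoid the theorem in general by using lists of width $O(\log s)$. A different example shows that such lists cannot even represent all the targets.

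**Theorem 9** *For every $k\ge2$ there is a $k^{3k}$-CDNF of $2k^4$ variables all of whose decision lists have width at least $k^2$. Hence, for all large $s$, some $s$-CDNF requires width $\Omega((\log s/\log\log s)^2)$.*

**Proof:** For $i,j\in[k]$, take pairwise disjoint sets $A_{ij}$ and $B_{ij}$ of $k^2$ variables each. Say that a set is *on* if one of its variables is 1, and *off* otherwise. Let
$$g=\bigvee_{i=1}^k\ \bigwedge_{j=1}^k\ \bigl(A_{ij}\text{ is on}\ \vee\ B_{ij}\text{ is off}\bigr).$$
The expression in parentheses has a DNF formula of $k^2+1$ terms and a CNF formula of $k^2$ clauses. So $g$ has a DNF formula of $k(k^2+1)^k\le k^{3k}$ terms and a CNF formula of $(k^3)^k$ clauses.

Let $X$ be the set of assignments in which, for every $i$, at least one $A_{ij}$ is off. Suppose that a list of width less than $k^2$ computes $g$. Let $t$ be the first term in the list that some member of $X$ satisfies. Then every member of $X$ that satisfies $t$ receives the label of $t$.

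Let $\alpha$ have 1's exactly at the positive literals of $t$. It satisfies $t$, and it lies in $X$ because $X$ is closed under changing 1's to 0's. Call a variable *free* if $t$ does not mention it. Each set $A_{ij}$ and $B_{ij}$ contains a free variable. We modify $\alpha$ in two ways.

- Set one free variable of every $B_{ij}$ to 1. The result is in $X$ and satisfies $t$. For every $i$ there is a $j$ with $A_{ij}$ off and $B_{ij}$ on, so $g=0$.

- Since $t$ has fewer than $k^2$ literals, there is a pair $(i,j)$ for which all of $A_{ij}\cup B_{ij}$ is free. For this $i$, set one free variable of each $A_{ij'}$ with $j'\ne j$ to 1. The result satisfies $t$, and it is in $X$ because $A_{ij}$ stays off. As $B_{ij}$ is also off, $g=1$.

The list gives both assignments the same label, a contradiction. For the last statement, take the largest $k$ with $k^{3k}\le s$. ■

Two questions remain. The exponents in Theorems 1(b) and 7 differ by a factor of order $(\log\log s)^2$, and we do not know which of them can be improved. We also do not know whether the bound of Theorem 7 holds for $s$-CDNF when the hypotheses may be decision lists of unrestricted width and length at most $2^{n^{1-\varepsilon}}$.

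## References

[1] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin. Negative Results for Equivalence Queries. *Machine Learning*, 5:121–150, 1990.

[3] J. C. Bioch and T. Ibaraki. Complexity of Identification and Dualization of Positive Boolean Functions. *Information and Computation*, 123:50–63, 1995.

[4] A. Blum. Rank-$r$ Decision Trees Are a Subclass of $r$-Decision Lists. *Information Processing Letters*, 42:183–185, 1992.

[5] N. Bshouty. Exact Learning Boolean Functions via the Monotone Theory. *Information and Computation*, 123:146–153, 1995.

[6] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and Queries That Are Sufficient for Exact Learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[7] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82:231–246, 1989.

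[8] R. Gavaldà. On the Power of Equivalence Queries. *Proceedings of EuroCOLT*, pages 193–203, 1993.

[9] D. Guijarro, V. Lavín and V. Raghavan. Exact Learning when Irrelevant Variables Abound. *Information Processing Letters*, 70:233–239, 1999.

[10] L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight Bounds on Proper Equivalence Query Learning of DNF. *Proceedings of COLT*, 2012. arXiv:1111.1124.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How Many Queries Are Needed to Learn? *Journal of the ACM*, 43:840–862, 1996.

[12] A. Joffe. On a Set of Almost Deterministic $k$-Independent Random Variables. *Annals of Probability*, 2:161–162, 1974.

[13] S. Jukna, A. Razborov, P. Savický and I. Wegener. On P versus NP $\cap$ co-NP for Decision Trees and Read-Once Branching Programs. *Computational Complexity*, 8:357–370, 1999.

[14] N. Littlestone. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2:285–318, 1988.

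[15] R. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.

[16] H. U. Simon. Learning Decision Lists and Trees with Equivalence-Queries. *Proceedings of EuroCOLT*, pages 322–336, 1995.
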